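# State-agnostic work extraction from entangled states: (almost) no dissipation for two parties, but not for three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study separated parties who extract work from $N$ copies of an unknown pure state by local operations and classical communication. A single agent is known to be able to learn a pure qubit while dissipating only $\mathrm{polylog}(N)$. We show that two parties can reach dissipation $O(\ln^2N)$, in any dimension and without quantum memory, but in general only by not learning the state. Unless the Schmidt spectrum is flat, learning it to infidelity $\epsilon$ costs work of order $1/\epsilon$ without quantum memory, and of order $1/\sqrt\epsilon$ with unlimited local memory. Both rates are attained. The obstruction is the phase generated by the entanglement Hamiltonian. For three parties the best local measurement can depend on the analogous phase. As a result, their optimal worst-case dissipation without quantum memory is $\sqrt N$ up to logarithmic factors, already for three qubits.

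---

**Introduction**—Suppose that a source emits copies of an unknown pure state, and that the parts of each copy arrive in different laboratories. How much work is lost because nobody knows the state?

For a single laboratory the loss is very small. Collective protocols attain the free-energy rate without knowing the state [2–4]. Lumbreras, Huang, Hu, Gu and Tomamichel [1] showed that an agent who processes pure qubits one at a time loses only $\mathrm{polylog}(N)$ over $N$ rounds, whereas tomography followed by extraction loses $\Omega(\sqrt N)$. Their agent also ends with a nearly optimal estimate of the state. The underlying learning algorithm has since been extended to every dimension [5], and sources with memory have been treated as well [6]. With global control, learning can even be made reversible [7].

For separated laboratories, the work that local operations and classical communication (LOCC) cannot reach is called the work deficit [8–11]. It has been studied for known states. When the state is unknown, each party holds a mixed marginal, and the argument of [1] no longer applies. We therefore ask: *can separated parties still extract work while they learn?*

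The answer depends on the number of parties. Two parties can extract almost all the locally available work, but they must pay polynomially in the accuracy if they also want to learn the state. Three parties may need the costly information in order to extract work, and then the $\sqrt N$ barrier returns for every adaptive single-copy strategy.

Our main tool is an identity that bounds the information a measurement reveals about one phase by the work it dissipates. It combines the optimality test for the relative entropy of entanglement [12] with the resolvent method used to study equality and stability in data processing [13]. The closest phenomena we know of are the $\sqrt N$ communication cost of entanglement dilution [14] and the disturbance caused by variable-length compression [15]. Both also originate in fluctuations of the logarithm of a reduced or average state.

**Extracting work at a distance**—There are $n$ parties, each of local dimension at least two, and the total dimension is $D$. As in [1], the Hamiltonians are degenerate. We measure work in units of $\beta^{-1}$, and write $\psi$ for both a unit vector and its projector.

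A local engine on a $d$-level system is specified by an orthonormal basis $\{g_x\}$ and a probability distribution $q$. It produces outcome $x$ according to Born's rule and delivers work $\ln(dq_x)$. For $d=2$ this is the engine of [1]. One obtains the same work by measuring, extracting $\ln d$ from the resulting pure state, and erasing the record at cost $\ln(1/q_x)$ [9]. In this form the cost of erasure is included, and erasure can be postponed until the last round. Random choices are drawn from the bath at no cost.

In a *relay*, the parties run local engines on one copy in turn, and each choice may depend on the earlier outcomes. A relay measures an orthonormal basis $\{g_x\}$ of product vectors and delivers $\ln(Dq_x)$. If $\psi$ is known, the best relay yields $\ln D-\Delta(\psi)$ on average, where

$$\Delta(\psi)=\min_{\text{relays}}H\big(\{|\langle g_x|\psi\rangle|^2\}_x\big) \tag{1}$$

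is a one-way work deficit [8, 11] and $H$ is the Shannon entropy. For two parties, $\Delta(\psi)$ is the entanglement entropy. If a protocol extracts total work $W$ from $N$ copies, its cumulative dissipation is

$$W_{\rm diss}(N,\psi)=N[\ln D-\Delta(\psi)]-\mathbb E[W]. \tag{2}$$

Our lower bounds allow much more than relays. An *engine* on $N$ copies is a finite POVM $\{M_x\}$, each element of which is fully separable across the parties, together with work values $\ln(D^Nq_x)$, where $q_x>0$ and

$$\sum_xq_x\operatorname{tr}M_x\le1. \tag{3}$$

Condition (3) is Jarzynski's bound $\mathbb E[e^W]\le1$ for a thermal input [16]. Separability permits ancillas, weak measurements and any number of rounds of communication. Random choices are counted as part of $x$. In this notation,

$$W_{\rm diss}(N,\psi)=\mathbb E[\ln(1/q_x)]-N\Delta(\psi).$$

We call an arbitrary engine on $N$ copies a *collective* protocol. A *single-copy* protocol applies in each round an engine on one copy, chosen according to all earlier outcomes. It has unlimited classical memory but no quantum memory.

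**Extracting work without learning**—Let Alice and Bob measure in local bases, with outcomes $I,J$ distributed according to $P$. Write $\mu=\Pr[I\ne J]$ for the probability of a mismatch. We have $H(P)=I(I{:}J)+H(I|J)+H(J|I)$. Holevo's bound on the first term and Fano's inequality on the others give

$$H(P)-\Delta(\psi)\le2H_2(\mu)+2\mu\ln D, \tag{4}$$

where $H_2$ is the binary entropy. It is therefore enough to make mismatches rare. The mismatch probability is linear in the state and vanishes in the Schmidt bases. Appendix A uses these two facts to keep the expected number of mismatches at $O(\ln N)$, with no assumption on the Schmidt spectrum.

**Losing work by learning**—A measurement in the Schmidt bases does not see the relative phases of the Schmidt terms. In particular, it cannot distinguish the states

$$\psi_\theta=(\rho_A^{i\theta}\otimes\mathbb 1)\psi=\sum_jp_j^{1/2+i\theta}|jj\rangle. \tag{5}$$

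This blindness is shared by every efficient engine, even a collective one. Let $P_\theta$ be the outcome distribution on $\psi_\theta^{\otimes N}$, and let $h^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$ be the squared Hellinger distance. For every $N$ we prove

$$W_{\rm diss}(N,\psi)\ \ge\ \frac\pi2\int_{-\infty}^{\infty}\frac{h^2(P_\theta,P_0)}{\sinh^2(\pi\theta)}\,d\theta. \tag{6}$$

Resolving $\theta$ to precision $\delta$ thus costs work of order $1/\delta$, however many copies are available. Without quantum memory the cost rises to order $1/\delta^2$. These are the Heisenberg and shot-noise scalings, with dissipated work as the resource.

**Extracting work when learning is necessary**—Two parties can ignore $\theta$, because their best relay does not depend on it. With three parties, Alice's basis also determines how much entanglement is left between Bob and Charlie, and this can depend on the phase.

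Fix $\lambda\ge12$, and define $\varphi\in(0,\pi/2)$ by $\tan^2\varphi=\cosh\lambda$. Set $|u_b\rangle=e^{i\varphi\sigma_x}|b\rangle$ for $b=0,1$, and let $p_j\propto e^{-2\lambda j}$ be a distribution on $j=0,1,2,3$. With $c_j=p_j^{1/2+i\theta}$, consider

$$\psi_\theta=|0\rangle\big(c_0|00\rangle+c_3|11\rangle\big)+|1\rangle\big(c_1|u_0u_0\rangle+c_2|u_1u_1\rangle\big). \tag{7}$$

At $\theta=0$, the relay suggested by (7) is optimal among all engines on one copy. At small $\theta\neq0$, Alice gains work of order $\theta^2$ per round by tilting her basis. The parties must therefore pay order $1/\theta^2$ to detect the phase, or forgo order $N\theta^2$. The two losses balance at $\sqrt N$.

**Main Results**—A protocol *$\epsilon$-learns* $\psi$ if, with probability at least $2/3$, it outputs a pure state $\hat\psi$ with $1-|\langle\hat\psi|\psi\rangle|^2\le\epsilon$. For a bipartite state, let $V(\psi)$ be the variance of $\ln p_j$ under the Schmidt distribution $p$. It vanishes only when all nonzero $p_j$ are equal.

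**Theorem 1.** *For two parties, there is an explicit single-copy protocol made of relays such that, for every pure $\psi$ and every $N\ge2$,*

$$W_{\rm diss}(N,\psi)=O\big(D^5\ln N\,\ln(DN)\big).$$

**Theorem 2.** *Consider two parties.*

*(a) Let $V(\psi)>0$. There are $c,C,\epsilon_0>0$, depending only on $\psi$, with the following property. For every $N$ and $\epsilon\le\epsilon_0$, any collective protocol that $\epsilon$-learns all the states (5) satisfies*

$$W_{\rm diss}(N,\psi)\ge\frac1{27\pi}\sqrt{\frac{V(\psi)}\epsilon}-C.$$

*If it is a single-copy protocol, then $W_{\rm diss}(N,\psi)\ge c/\epsilon$.*

*(b) Let $V_0\ge0$, $\epsilon\in(0,1)$ and $N\ge C_D/\epsilon$. Some collective one-way LOCC protocol $\epsilon$-learns every $\psi$ with $V(\psi)\le V_0$ and has dissipation $O(\sqrt{V_0/\epsilon}+\ln N)$. Some single-copy protocol $\epsilon$-learns every $\psi$ and has dissipation $O(1/\epsilon+\ln^2N)$. Here all constants depend only on $D$.*

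**Theorem 3.** *For the three-qubit states (7), there is $c>0$ such that every single-copy protocol and every $\Gamma\in[1,c\sqrt N]$ satisfy*

$$W_{\rm diss}(N,\psi_0)\le\Gamma\quad\Longrightarrow\quad\sup_\theta W_{\rm diss}(N,\psi_\theta)\ge cN/\Gamma.$$

*For any $n\ge3$ and any fixed local dimensions, the optimal worst-case dissipation of single-copy protocols is $\Omega(\sqrt N)$ and $O(\sqrt N\ln^2N)$.*

In particular, polylogarithmic dissipation at $\psi_0$ forces almost linear dissipation at a nearby state. The lower bound remains true if the benchmark in (2) is raised from the best relay to the best engine.

**Conclusion and outlook**—For a single agent with a pure source, efficient work extraction and efficient tomography are compatible. We have shown that entanglement between laboratories separates the two tasks. For two parties it makes tomography costly, and for three it makes state-agnostic extraction costly too.

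Several questions remain open. We have not optimized the dimension dependence or the running time in Theorem 1. The states (7) are close to a product state, so our constant in Theorem 3 is small, and we do not know whether typical three-qubit states are also hard. Finally, Theorem 3 does not cover three parties with local quantum memories, for whom the state-aware benchmark itself changes.

---

## Appendix A: Two-party work extraction protocol

In this appendix we prove Theorem 1. Let $d\phi$ be the invariant probability measure on pure states. Let $D_m=\binom{m+D-1}{m}\le(m+1)^{D-1}$ be the dimension of the symmetric subspace of $m$ copies. The projector onto that subspace is $D_m\int\phi^{\otimes m}d\phi$, so

$$\psi^{\otimes m}\le D_m\int\phi^{\otimes m}\,d\phi. \tag{A1}$$

A *setting* $a$ is a pair of ordered local bases $\{\alpha_i\},\{\beta_j\}$. Its mismatch projector is $\Pi_a=\sum_{i\ne j}|\alpha_i\beta_j\rangle\langle\alpha_i\beta_j|$. The protocol explores with a barycentric spanner [17]. The analysis compares loss with prediction error, in the manner of [18].

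> **Algorithm 1** (Two-party work extraction). For $k=1,2,\dots$:
>
> 1. Compute the state $\bar\rho\propto\int\phi\prod_{s<k}|\langle g_s|\phi\rangle|^2d\phi$, where $g_s$ is the product vector observed in round $s$.
> 2. Put $\bar\mu_a=\operatorname{tr}(\bar\rho\,\Pi_a)$ and $X_a=\Pi_a/\bar\mu_a$. Let $r\le D^2$ be the dimension of the real span of the $X_a$. Choose $a_1,\dots,a_r$ to maximize $|\det(X_{a_1},\dots,X_{a_r})|$ in this span.
> 3. Select $a_l$ with probability $1/(Z\bar\mu_{a_l})$, where $Z$ is the normalization.
> 4. Run the relay with this setting and with $q_k(i,j)=\langle\alpha_i\beta_j|\bar\rho|\alpha_i\beta_j\rangle$.

The weight in step 1 is positive almost everywhere, so $\bar\rho>0$. The maximum in step 2 then exists by compactness. By Cramer's rule, every $X_a$ is a linear combination of the $X_{a_l}$ with coefficients in $[-1,1]$.

*Proof of Theorem 1.* Let $P_k$ and $\mu_k$ be the true outcome distribution and mismatch probability for the setting of round $k$. Writing $\mathrm{KL}$ for the relative entropy,

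$$W_{\rm diss}(N,\psi)=\sum_k\mathbb E\big[\mathrm{KL}(P_k\|q_k)+H(P_k)-\Delta(\psi)\big].$$

The product of the values of $q_k$ at the observed outcomes telescopes to $\int\prod_k|\langle g_k|\phi\rangle|^2d\phi$. Hence (A1) gives

$$\sum_k\mathbb E\,\mathrm{KL}(P_k\|q_k)\le\ln D_N. \tag{A2}$$

Now fix a round and condition on the past. Put $t_l=\operatorname{tr}(\psi X_{a_l})$, $s_l=\sqrt{t_l}-1$ and $S=\sum_ls_l^2$. The Schmidt setting $a_*$ of $\psi$ satisfies $\operatorname{tr}[(\bar\rho-\psi)X_{a_*}]=1$. Expanding $X_{a_*}$ in the spanner gives

$$1\le\sum_l|1-t_l|\le\sum_l(2|s_l|+s_l^2)\le2\sqrt{rS}+S.$$

This forces $S\ge1/(6r)$, and therefore $\sum_lt_l\le2r+2S\le14r^2S$.

The conditional mean of $\mu_k$ is $\sum_lt_l/Z$. If $a_l$ is selected, data processing gives

$$\mathrm{KL}(P_k\|q_k)\ge h^2(P_k,q_k)\ge\big(\sqrt{\mu_k}-\sqrt{\bar\mu_{a_l}}\big)^2=\bar\mu_{a_l}s_l^2.$$

The conditional mean of the relative entropy is thus at least $S/Z$. Together with (A2), this shows that $\sum_k\mathbb E\mu_k\le14D^4\ln D_N$.

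Finally, bounding entropy by cross-entropy gives $H_2(\mu)\le\mu\ln(N+1)+1/N$. By (4),

$$W_{\rm diss}(N,\psi)\le\ln D_N+28D^4\ln D_N\,\ln\big(D(N+1)\big)+2.\qquad\square$$

## Appendix B: Dissipation and phase information

Let $\Psi=\sum_jc_je_j$ be a unit vector, where the $e_j$ are orthonormal and $p_j=|c_j|^2>0$. Define $\sigma=\sum_jp_j|e_j\rangle\langle e_j|$, the vectors $z_u=(\sigma+u)^{-1}\Psi$ for $u>0$, and

$$G=\int_0^\infty|z_u\rangle\langle z_u|\,du=\sum_{j,l}c_j\bar c_l\,\frac{\ln p_j-\ln p_l}{p_j-p_l}\,|e_j\rangle\langle e_l|. \tag{B1}$$

The fraction is read as $1/p_j$ when $p_j=p_l$. This is the operator used in [12] to test whether $\sigma$ is the closest separable state to $\Psi$. For an engine acting on $\Psi$, define

$$R_x=\int_0^\infty\frac{\|M_x^{1/2}(\sigma-q_x)z_u\|^2}{q_x+u}\,du\ \ge0.$$

**Lemma 1.** *Let $\eta\ge0$, and suppose that $\langle e|G|e\rangle\le1+\eta$ for every unit product vector $e$. Then every engine satisfies*

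$$\mathbb E_\Psi[\ln(1/q_x)]-H(p)\ge\sum_xR_x-\eta.$$

*Proof.* Put $P(x)=\langle\Psi|M_x|\Psi\rangle$ and $\tau=\sum_xq_xM_x$. We have

$$(\sigma-q_x)z_u=\Psi-(q_x+u)z_u,\qquad\langle z_u|\Psi\rangle=\langle z_u|(\sigma+u)|z_u\rangle=\sum_j\frac{p_j}{p_j+u}.$$

Expanding the square and using $\sum_xM_x=\mathbb 1$ gives

$$\sum_x\frac{\|M_x^{1/2}(\sigma-q_x)z_u\|^2}{q_x+u}=\sum_x\frac{P(x)}{q_x+u}-\sum_j\frac{p_j}{p_j+u}+\langle z_u|(\tau-\sigma)|z_u\rangle.$$

We integrate over $u$ and use $\operatorname{tr}(\sigma G)=1$. The result is the identity

$$\mathbb E_\Psi[\ln(1/q_x)]-H(p)=\sum_xR_x+1-\operatorname{tr}(\tau G).$$

The operator $\tau$ is separable, and $\operatorname{tr}\tau\le1$ by (3). Hence $\operatorname{tr}(\tau G)\le1+\eta$. $\square$

**Lemma 2.** *Let $P_\theta$ be the outcome distribution of the engine on $\sigma^{i\theta}\Psi$. Then*

$$\frac\pi2\int_{-\infty}^\infty\frac{h^2(P_\theta,P_0)}{\sinh^2(\pi\theta)}\,d\theta\le\sum_xR_x. \tag{B2}$$

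*Moreover, there is $C_p>0$, depending only on the numbers $p_j$, such that for all $\theta$*

$$h^2(P_\theta,P_0)\le C_p\,\theta^2\sum_xR_x. \tag{B3}$$

*Proof.* We bound the contribution of each outcome separately, writing $M=M_x$ and $q=q_x$. For every complex $\xi$ with $|\xi|=1$, the triangle inequality gives

$$\big|\sqrt{P_\theta(x)}-\sqrt{P_0(x)}\big|\le\|M^{1/2}(\sigma^{i\theta}-\xi)\Psi\|. \tag{B4}$$

For $a>0$ and $-1<\operatorname{Re}s<0$, we have $\int_0^\infty u^s(a+u)^{-1}du=-\pi a^s/\sin\pi s$. Subtracting two such formulas and continuing analytically to $s=i\theta$ gives

$$\int_0^\infty\frac{u^{i\theta}(a-q)}{(q+u)(a+u)}\,du=\frac{\pi\,(a^{i\theta}-q^{i\theta})}{i\sinh\pi\theta}.$$

Consider the vector $F(u)=\frac u{q+u}M^{1/2}(\sigma-q)z_u$ as a function of $\ln u$. It decays exponentially in both directions. By the last formula, its Fourier transform is $\pi M^{1/2}(\sigma^{i\theta}-q^{i\theta})\Psi/(i\sinh\pi\theta)$. Plancherel's theorem and $u\le q+u$ now yield

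$$\frac\pi2\int_{-\infty}^\infty\frac{\|M^{1/2}(\sigma^{i\theta}-q^{i\theta})\Psi\|^2}{\sinh^2(\pi\theta)}\,d\theta=\int_0^\infty\|F(u)\|^2\frac{du}u\le R_x.$$

Taking $\xi=q^{i\theta}$ in (B4) and summing over $x$ proves (B2).

For (B3), let $\pi_r$ be the distinct values among the $p_j$. If there is only one, then $P_\theta=P_0$. Otherwise, let $\Psi_r$ be the component of $\Psi$ in the eigenspace of $\pi_r$, and put $v_r=M^{1/2}\Psi_r$. The functions $(\pi_r+u)^{-1}$ are linearly independent on $[0,1]$. Their Gram matrix therefore has a smallest eigenvalue $c>0$, and

$$R_x\ge\frac1{1+q}\int_0^1\Big\|\sum_r\frac{\pi_r-q}{\pi_r+u}v_r\Big\|^2du\ge c\sum_r\frac{(\pi_r-q)^2}{1+q}\|v_r\|^2.$$

Let $\pi_{r_0}$ be a value nearest to $q$, and let $g$ be the smallest gap between the $\pi_r$. For $r\ne r_0$ we have $|\pi_r-q|\ge\max\{g/2,q-1\}$. Thus $R_x\ge c'\sum_{r\ne r_0}\|v_r\|^2$, where $c'>0$ depends only on $p$.

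With $\xi=\pi_{r_0}^{i\theta}$, the right side of (B4) is at most $|\theta|\sum_{r\ne r_0}|\ln(\pi_r/\pi_{r_0})|\,\|v_r\|$. Cauchy–Schwarz and summation over $x$ give (B3). $\square$

We next apply (B3) round by round. We use that the total variation distance satisfies $\mathrm{TV}\le h$.

**Lemma 3.** *Let $\Psi=\psi$ be a single copy satisfying the hypothesis of Lemma 1 with $\eta=0$, and suppose that $\Delta(\psi)=H(p)$. Consider a single-copy protocol with $W_{\rm diss}(N,\psi)\le\Gamma$. Let $\gamma_k\ge0$ be the dissipation on $\psi$ of the engine chosen in round $k$, and let $\mathbb P_\theta$ be the law of the full record when the source emits $\sigma^{i\theta}\psi$. For $b>0$, define the event $E=\{\sum_k\gamma_k\le b\}$. Then*

$$\mathbb P_0(E^c)\le\frac\Gamma b,\qquad\mathrm{TV}(\mathbb P_\theta,\mathbb P_0)\le\frac\Gamma b+\sqrt{C_p\theta^2b}.$$

*Proof.* The first claim is Markov's inequality.

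Since $\gamma_k$ is determined by the earlier outcomes, we may stop the protocol just before the running sum of the $\gamma_k$ would exceed $b$. Call the resulting laws $\mathbb P'_\theta$. They agree with $\mathbb P_\theta$ on subsets of $E$.

Let $h_k$ be the Hellinger distance between the two conditional outcome laws in round $k$. By Lemmas 1 and 2, every path of the stopped protocol has $\sum_kh_k^2\le C_p\theta^2b$. The overlap $\sum_x\sqrt{P_\theta(x)P_0(x)}$ in round $k$ equals $1-h_k^2/2$. Backward induction, using $(1-s)(1-t)\ge1-s-t$ for $s,t\ge0$, shows that the overlap of $\mathbb P'_\theta$ and $\mathbb P'_0$ is at least $1-C_p\theta^2b/2$. Hence $\mathrm{TV}(\mathbb P'_\theta,\mathbb P'_0)\le\sqrt{C_p\theta^2b}$.

The second claim follows because, for every event $A$,

$$\mathbb P_0(A)-\mathbb P_\theta(A)\le\mathbb P_0(E^c)+\mathbb P'_0(A\cap E)-\mathbb P'_\theta(A\cap E).\qquad\square$$

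## Appendix C: Cost of learning a bipartite state

### 1. Lower bounds

*Proof of Theorem 2(a).* Write $\Psi=\psi^{\otimes N}$ in Schmidt form, with $e_j=|jj\rangle$. The logarithmic mean is at least the geometric mean, so all coefficients in (B1) have modulus at most one. For local unit vectors $a,b$,

$$\langle ab|G|ab\rangle\le\Big(\sum_j|a_j||b_j|\Big)^2\le1.$$

Moreover, $\sigma^{i\theta}\Psi=\psi_\theta^{\otimes N}$, and the Schmidt entropy of $\Psi$ is $N\Delta(\psi)$. Lemmas 1 and 2 therefore give (6).

Write $V=V(\psi)$. Since $1-|\langle\psi|\psi_\theta\rangle|^2=V\theta^2+O(\theta^4)$, there is $\theta_0>0$ such that this infidelity is at least $V\theta^2/2$ for $|\theta|\le\theta_0$. Put $\theta_1=3\sqrt{\epsilon/V}$, and choose $\epsilon_0$ so that $\theta_1\le\theta_0$.

For $\theta_1\le|\theta|\le\theta_0$, the trace distance between $\psi$ and $\psi_\theta$ exceeds $2\sqrt\epsilon$. No estimate is then correct for both states, so $h(P_\theta,P_0)\ge\mathrm{TV}(P_\theta,P_0)\ge1/3$. By (6),

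$$W_{\rm diss}(N,\psi)\ge\frac{\coth\pi\theta_1-\coth\pi\theta_0}9\ge\frac1{27\pi}\sqrt{\frac V\epsilon}-\frac{\coth\pi\theta_0}9.$$

For a single-copy protocol, take any $\Gamma>W_{\rm diss}(N,\psi)$, and apply Lemma 3 with $b=6\Gamma$ and $\theta=\theta_1$. This gives $1/3\le1/6+\sqrt{6C_p\theta_1^2\Gamma}$, where $C_p$ refers to one copy. Hence $\Gamma\ge1/(216C_p\theta_1^2)=c/\epsilon$. $\square$

### 2. Matching protocols

For each party, fix an informationally complete measurement that picks a basis at random from a finite list. On $m$ copies, linear inversion has mean squared Hilbert–Schmidt error $O(1/m)$. Rounding to the nearest pure state at most doubles the distance. By Markov's inequality, $m=\lceil C_D/\epsilon\rceil$ copies give infidelity at most $\epsilon$ with probability $0.99$.

With uniform $q$, these measurements dissipate at most $m\ln D$. Running Algorithm 1 on the remaining copies proves the single-copy part of Theorem 2(b).

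The collective protocol simulates the same tomography with a shorter record. It uses the sampling idea behind measurement compression [19] and local purity distillation [10].

**Lemma 4.** *Let $\{|v_y\rangle\langle v_y|\}$ be a POVM on a $K$-dimensional space. There is a random rank-one POVM with $O(K\ln2K)$ outcomes, each labelled by some $y$ or by "fail", such that the elements labelled $y$ sum on average to $c_y|v_y\rangle\langle v_y|$ with $c_y\ge0.98$.*

*Proof.* Draw $y_1,\dots,y_T$ independently with probabilities $\|v_y\|^2/K$. Let $Y_i$ be the projector onto $v_{y_i}$, so that $\mathbb EY_i=\mathbb 1/K$.

If $\|\sum_iY_i\|\le1.01\,T/K$, use the elements $KY_i/(1.01\,T)$ with labels $y_i$, and split the remainder into at most $K$ rank-one failures. Otherwise, measure in any basis and declare failure.

The matrix Chernoff bound [20] states that a sum of independent positive $K\times K$ matrices of norm at most one, whose mean is $\nu\mathbb 1$, has norm above $(1+\delta)\nu$ with probability at most $Ke^{-\delta^2\nu/3}$ for $\delta\in[0,1]$. Take $T=\lceil CK\ln2K\rceil$ with $C$ large, and apply the bound with $\delta=0.005$ to all terms but one. The omitted term has norm $1\le0.005\,T/K$. Conditioned on any value of any one $y_i$, the test therefore succeeds with probability at least $0.99$. It follows that $c_y\ge0.99/1.01>0.98$. $\square$

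Let $\{|\alpha_y\rangle\langle\alpha_y|\}$ and $\{|\beta_z\rangle\langle\beta_z|\}$ be the two tomography POVMs on $m$ copies. Assume that Alice has the smaller dimension, and define

$$\omega=\operatorname{tr}_B\int\phi^{\otimes m}d\phi,\qquad L=\lceil-\ln\omega\rceil.$$

By (A1), $\rho^{\otimes m}\le D_m\omega$ for every state $\rho$ of Alice's system. Taking $\rho$ maximally mixed shows that the eigenvalues of $L$ are integers between $0$ and $O(m)$. Alice begins with a coarse measurement of this code length, as in [15].

> **Algorithm 2** (Collective tomography with resolution $R$).
>
> 1. Partition the integers into intervals of length $R$ with a uniformly random offset. Alice measures which interval contains $L$. Let $Q$ be the resulting projector.
> 2. On the range of $Q$, Alice applies Lemma 4 to $\{Q|\alpha_y\rangle\langle\alpha_y|Q\}$. She announces the vector $g$ of her outcome.
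> 3. Let $Q'$ project onto the image of the symmetric subspace under $\langle g|\otimes\mathbb 1$. On the range of $Q'$, Bob applies Lemma 4 to $\{Q'|\beta_z\rangle\langle\beta_z|Q'\}$. On its complement he uses any basis.
> 4. Compute the estimate from the labels $(y,z)$. Extract work from the measured systems and erase the record.

*Proof of Theorem 2(b), collective part.* The operator $\omega$ commutes with every $U^{\otimes m}$, and hence with $\rho_A^{\otimes m}$. Let their joint eigenvalues be $\omega_i$ and $r_i$, and draw $i$ with probability $r_i$.

The variable $\ln(r_i/\omega_i)$ is at most $\ln D_m$ and has nonnegative mean. Its mean absolute value is therefore at most $2\ln D_m$. The variable $-\ln r_i$ has mean $m\Delta(\psi)$ and variance $mV(\psi)$. Consequently,

$$\mathbb EL\le m\Delta(\psi)+\ln D_m+1,\qquad\mathbb E\big|L-\lceil m\Delta(\psi)\rceil\big|\le\sqrt{mV(\psi)}+2\ln D_m+1. \tag{C1}$$

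We first bound the dissipation. All final POVM elements have rank one, so any probability distribution $q$ on the outcomes satisfies (3). Given the random choices, take $q$ to be conditionally uniform in steps 1 and 2. In step 3, spread half of its mass uniformly over the outcomes in the range of $Q'$, and the other half over the rest.

Step 1 has $O(m)$ outcomes. If $\ell$ is the right endpoint of the observed interval, then $\operatorname{rank}Q\le e^\ell$. Bob's state always lies in the range of $Q'$, whose dimension is at most $D_m$. Thus $\ln(1/q_x)\le\ell+O(\ln2m)$ for every outcome that occurs. Since $\mathbb E\ell\le\mathbb EL+R$, the dissipation on these $m$ copies is at most $R+O(\ln2m)$.

We next bound the error. Choose $R=\lceil10^4(\sqrt{mV_0}+2\ln D_m+1)\rceil$. Let $Q_0$ be the projector for the interval containing $\lceil m\Delta(\psi)\rceil$, and put $\Psi=\psi^{\otimes m}$. The random partition separates two integers at distance $s$ with probability at most $s/R$. By (C1), $\mathbb E\|(\mathbb 1-Q_0)\Psi\|^2\le10^{-4}$.

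For each offset, the outcome $(Q_0,y,z)$ has probability at least $0.98^2|\langle\alpha_y\beta_z|Q_0|\Psi\rangle|^2$. Summing over the pairs $(y,z)$ that give a correct estimate, the success probability is at least

$$0.98^2\big(0.99-2\,\mathbb E\|(\mathbb 1-Q_0)\Psi\|\big)\ge0.98^2\cdot0.97>2/3.$$

Finally, run Algorithm 2 with $R=1$ on the remaining $N-m$ copies and ignore its estimate. This adds $O(\ln N)$ to the dissipation. $\square$

## Appendix D: Three-party work extraction

Write $f_0=|00\rangle$, $f_3=|11\rangle$, $f_1=|u_0u_0\rangle$ and $f_2=|u_1u_1\rangle$. The states (7) are $\psi_\theta=\sum_jc_je_j=\sigma^{i\theta}\psi_0$, where $e_j=|0\rangle f_j$ for $j\in\{0,3\}$ and $e_l=|1\rangle f_l$ for $l\in\{1,2\}$. The overlaps between the two branches are

$$\langle f_0|f_1\rangle=\langle f_3|f_2\rangle=\cos^2\varphi,\qquad\langle f_0|f_2\rangle=\langle f_3|f_1\rangle=-\sin^2\varphi. \tag{D1}$$

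Constants in this appendix may depend on $\lambda$.

### 1. Optimal work for known states

Let $G_\theta$ be the operator (B1) for $\psi_\theta$. Its coefficients are $(p_j/p_l)^{i\theta}\kappa_{|j-l|}$, where $\kappa_0=1$ and $\kappa_m=m\lambda/\sinh(m\lambda)$.

**Lemma 5.** *There is $C_1>0$ such that $\langle e|G_\theta|e\rangle\le1+C_1\theta^2$ for all $\theta$ and all unit product vectors $e$.*

*Proof.* Write $e=(a_0|0\rangle+a_1|1\rangle)\otimes f$, where $f$ is a unit product vector of Bob and Charlie. Define $\delta_0,\delta_1,\nu\ge0$ by

$$\delta_0^2=1-|\langle f_0|f\rangle|^2-|\langle f_3|f\rangle|^2,\qquad\delta_1^2=1-|\langle f_1|f\rangle|^2-|\langle f_2|f\rangle|^2,$$

$$\nu=|a_0|^2\delta_0^2+|a_1|^2\delta_1^2.$$

Because $f$ is a product vector,

$$2|\langle f_0|f\rangle\langle f_3|f\rangle|=2|\langle01|f\rangle\langle10|f\rangle|\le\delta_0^2,\qquad\text{and likewise}\quad2|\langle f_1|f\rangle\langle f_2|f\rangle|\le\delta_1^2. \tag{D2}$$

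Since $\kappa_3\le\kappa_1\le0.1$, the two blocks of $G_\theta$ that are diagonal in Alice's basis contribute at most $1-0.9\nu$.

By (D2), the smaller of $|\langle f_0|f\rangle|^2$ and $|\langle f_3|f\rangle|^2$ is at most $\delta_0^2/2$. So $f$ is within trace distance $\sqrt{3/2}\,\delta_0$ of $f_0$ or $f_3$. Similarly, it is within $\sqrt{3/2}\,\delta_1$ of $f_1$ or $f_2$. By (D1), the two pairs are at trace distance at least $\sqrt{1-\sin^4\varphi}\ge\cos\varphi$ from each other. Hence

$$\max\{\delta_0,\delta_1\}\ge\cos\varphi/\sqrt6. \tag{D3}$$

The off-diagonal block $X_\theta=\langle0|G_\theta|1\rangle$ and its adjoint contribute at most $2|a_0a_1|\,|\langle f|X_\theta|f\rangle|$. At $\theta=0$,

$$X_0=\kappa_1\big(|f_0\rangle\langle f_1|+|f_3\rangle\langle f_2|\big)+\kappa_2\big(|f_0\rangle\langle f_2|+|f_3\rangle\langle f_1|\big),\qquad\|X_0\|\le2\kappa_1.$$

Our choice of $\varphi$ gives $\kappa_1/\kappa_2=\cosh\lambda=\tan^2\varphi$. For all four values of $j$ we therefore have

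$$\langle f_j|X_0|f_j\rangle=\kappa_1\cos^2\varphi-\kappa_2\sin^2\varphi=0.$$

Comparing $f$ with the nearest $f_j$, and then using (D3) and $\lambda\ge12$, we obtain

$$|\langle f|X_0|f\rangle|\le\sqrt6\,\|X_0\|\min\{\delta_0,\delta_1\}\le\frac{12\kappa_1}{\cos\varphi}\,\delta_0\delta_1=\frac{6\sqrt2\,\lambda}{\sinh(\lambda/2)}\,\delta_0\delta_1\le0.6\,\delta_0\delta_1.$$

Now $2|a_0a_1|\delta_0\delta_1\le\nu$ and $\|X_\theta-X_0\|=O(|\theta|)$. Also, (D3) gives $|a_0a_1|\le\sqrt{6\nu}/\cos\varphi$. For a suitable constant $C$,

$$\langle e|G_\theta|e\rangle\le1-0.3\nu+C|\theta|\sqrt\nu\le1+C^2\theta^2.\qquad\square$$

By Lemmas 1 and 5, every engine on one copy of $\psi_0$ has $\mathbb E\ln(1/q_x)\ge H(p)$. A relay whose basis contains the four $e_j$ has outcome entropy $H(p)$. Thus $\Delta(\psi_0)=H(p)$, and Lemma 3 applies to $\psi_0$.

**Lemma 6.** *There are $c_*,\theta_0>0$ such that $\Delta(\psi_\theta)\le H(p)-c_*\theta^2$ for $|\theta|\le\theta_0$.*

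*Proof.* Write $\psi_\theta=|0\rangle\Phi_0+|1\rangle\Phi_1$. Let Alice apply $e^{it\sigma_x}$ and measure in the computational basis. Bob and Charlie are left with one of the unnormalized vectors

$$\cos t\,\Phi_0+i\sin t\,\Phi_1,\qquad\cos t\,\Phi_1+i\sin t\,\Phi_0,$$

which they measure in its Schmidt bases. The outcome probabilities $p_j(t,\theta)$ are the four squared Schmidt coefficients. At $t=0$ they equal $p_j$, and so are positive and distinct. Their entropy $F(t,\theta)$ is therefore smooth near $(0,0)$, with $F(0,\theta)=H(p)$.

Put $L_{jl}=\ln(p_j/p_l)$. First-order perturbation of a simple singular value gives

$$\partial_tp_j(0,\theta)=2\sum_l\operatorname{Re}\big(i\bar c_jc_l\langle f_j|f_l\rangle\big)=2\sum_l\langle f_j|f_l\rangle\sqrt{p_jp_l}\,\sin(\theta L_{jl}),$$

where $l$ runs over the branch not containing $j$. It follows that

$$\partial_tF(0,\theta)=-2\sum_{j\in\{0,3\}}\sum_{l\in\{1,2\}}\langle f_j|f_l\rangle\sqrt{p_jp_l}\,L_{jl}\sin(\theta L_{jl})=B\theta+O(\theta^3).$$

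Substituting (D1) and $L_{jl}=2\lambda(l-j)$ gives

$$B=16\lambda^2p_0\,e^{-3\lambda}\cos^2\varphi\,(1+2\cosh^2\lambda)>0.$$

By Taylor's theorem, $F(t,\theta)\le H(p)+t\,\partial_tF(0,\theta)+At^2$ near the origin, for some $A>0$. Choosing $t=-B\theta/(2A)$ proves the claim with $c_*=B^2/(8A)$. $\square$

### 2. Cumulative dissipation

*Proof of Theorem 3, lower bound.* Consider an engine on one copy, with outcome laws $P_\theta$, and write $\ell_\theta=\sum_xP_\theta(x)\ln(1/q_x)$. We claim that

$$\ell_\theta\ge H(p)-C_1\theta^2\qquad\text{and}\qquad\ell_\theta\ge H(p)-2\sqrt D\,h(P_\theta,P_0). \tag{D4}$$

The first bound follows from Lemmas 1 and 5.

For the second, discard zero POVM elements and put $m_x=\operatorname{tr}M_x$. By Gibbs' inequality, the infimum of $\ell_\theta$ over all $q$ satisfying (3) is

$$S_\theta=\sum_xm_x\,\chi\big(\sqrt{P_\theta(x)/m_x}\big),\qquad\chi(y)=-y^2\ln y^2.$$

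The first bound at $\theta=0$ gives $S_0\ge H(p)$. The function $\chi$ is $2$-Lipschitz on $[0,1]$, and $\sum_xm_x=D$. Cauchy–Schwarz then gives $|S_\theta-S_0|\le2\sqrt D\,h(P_\theta,P_0)$, which proves (D4).

Now suppose that $W_{\rm diss}(N,\psi_0)\le\Gamma$ with $\Gamma\ge1$. Fix $\zeta\in(0,1)$ with $3\zeta C_1\le c_*/4$, and set

$$c_2=\min\{\zeta^3/C_p,\ \theta_0^2\},\qquad\theta^2=c_2/\Gamma,\qquad b=\Gamma/\zeta.$$

Then $C_p\theta^2b\le\zeta^2$, so Lemma 3 gives $\mathbb P_\theta(E^c)\le3\zeta$. On $E$ we have $\sum_kh_k^2\le\zeta^2$, and hence $\sum_kh_k\le\sqrt N$.

We sum the second bound of (D4) along records in $E$, and the first along records in $E^c$. Together with Lemma 6, this gives

$$W_{\rm diss}(N,\psi_\theta)\ge c_*N\theta^2-2\sqrt{DN}-3\zeta C_1N\theta^2\ge\frac{3c_*c_2}4\,\frac N\Gamma-2\sqrt{DN}.$$

Let $c=c_*c_2/(8\sqrt D)$. If $\Gamma\le c\sqrt N$, the right side is at least $c_*c_2N/(2\Gamma)\ge cN/\Gamma$. Taking $\Gamma=c\sqrt N$ shows that the worst-case dissipation is $\Omega(\sqrt N)$.

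For more parties or larger local dimensions, embed the three qubits in the first three systems, and give the other parties fixed pure states. Projecting a product vector onto this subspace gives a product vector of no larger norm. Lemmas 5 and 6, and hence the argument above, are unchanged. $\square$

*Proof of Theorem 3, upper bound.* Restrict to relays with $q_x\ge1/(ND)$ for all $x$. Mixing the optimal $q$ with the uniform distribution, with weight $1/N$, shows that this restriction loses at most $2/N$ per round for $N\ge2$.

The observed loss $\ln(1/q_x)$ lies in $[0,\ln(ND)]$. Its mean is $\operatorname{tr}(\psi K)$, where $K=\sum_x\ln(1/q_x)|g_x\rangle\langle g_x|$. After division by $\ln(ND)$, this is a stochastic linear bandit in dimension $D^2$. Its losses lie in $[0,1]$, its parameter has norm one, and its actions form a compact set of norm at most $\sqrt D$.

At fixed $D$, the LinUCB algorithm has expected regret $O(\sqrt N\ln N)$ on every such bandit [21]. Rescaling gives $W_{\rm diss}(N,\psi)=O(\sqrt N\ln^2N)$, uniformly in $\psi$. $\square$
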